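\documentclass[10pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Qrb}{\mathbb{Q}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{The network coloring game with few colors: A randomized distributed $(1+o(1))\Delta/\log\Delta$-coloring algorithm for triangle-free and $K_{r,r,r}$-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network coloring game, the vertices of a graph with $n$ vertices and maximum degree at most $\Delta$ choose colors in simultaneous rounds, and see nothing except the colors of their neighbors. With $\Delta+1$ colors, a simple strategy is known to reach a proper coloring in $O(\log n)$ rounds. We show that far fewer colors suffice in networks with few triangles. Fix $\eps>0$, and suppose that every vertex lies in at most $\Delta^2/f$ triangles, where $f\le\Delta$ is sufficiently large. We give a symmetric strategy, which uses memory and knows $\Delta$ and $f$ but not $n$, that reaches a proper coloring with $(1+\eps)\Delta/\log f$ colors in $O(\log n)$ rounds, with high probability. Thus Molloy's bound for triangle-free graphs is attained by a distributed algorithm; the best previous constant was $4+\eps$. Each player settles in an expected time that is bounded independently of $n$. With $(1-\eps)\Delta/\log f$ colors, no symmetric strategy has this property on all such graphs.

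For fixed $r$ and large $\Delta$, a variant of the strategy colors every $K_{r,r,r}$-free graph with $(1+\eps)\Delta/\log\Delta$ colors in $(\log\Delta)^{O(r)}+O(\log n)$ rounds, with high probability. Hence, for every fixed $3$-colorable graph $F$, all $F$-free graphs have chromatic number at most $(1+o(1))\Delta/\log\Delta$. In this generality the bound was known up to a factor depending on $F$.
\end{abstract}

\noindent\emph{Keywords}: graph coloring; games on graphs; symmetric strategies; locally sparse graphs; distributed algorithms

\noindent\emph{MSC (2020)}: 05C15; 05C57; 68W15

\section{Related work and main result}

\subsection{Notation}

Graphs are simple, and finite unless stated otherwise. We write $[k]=\{1,\ldots,k\}$, $\mN(v)$ for the set of neighbors of a vertex $v$, and $\chi(G)$ for the chromatic number of $G$. The graph $G=(V,E)$ has $n$ vertices, and the integer $\Delta$ is an upper bound on its degrees. A graph is \emph{$F$-free} if it has no subgraph, induced or not, isomorphic to $F$. The complete tripartite graph with parts of size $r$ is $K_{r,r,r}$. Logarithms are natural unless a base is shown.

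\subsection{Related work}

Kearns, Suri and Montfort~\cite{KSM} introduced the network coloring game in experiments whose subjects had to color a network $G$ with $\chi(G)$ colors. The theory of the game has required many more. Chaudhuri, Chung Graham and Jamall~\cite{CCJ} proved convergence in $O(\log n)$ rounds with $\Delta+2$ colors. Fryganiotis, Papavassiliou and Pelekis~\cite{FPP} lowered this to $\Delta+1$, and stated the general problem as that of finding a convergent symmetric strategy with as few colors as possible. Since a clique needs $\Delta+1$ colors, any further saving must come from the structure of the network.

A classical source of such savings is a shortage of triangles. Johansson~\cite{Joh} showed that triangle-free graphs satisfy $\chi(G)=O(\Delta/\log\Delta)$, and Molloy~\cite{Mol} improved this to $(1+o(1))\Delta/\log\Delta$. Suppose more generally that each vertex lies in at most $\Delta^2/f$ triangles, where $f\le\Delta$. For a regular network, this says that all local clustering coefficients are at most about $2/f$. Alon, Krivelevich and Sudakov~\cite{AKS} proved that then $\chi(G)=O(\Delta/\log f)$, and Hurley and Pirot~\cite{HP} obtained $(1+o(1))\Delta/\log f$ by a counting argument.

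Distributed algorithms have not reached these constants, even in the \textsc{Local} model, where neighbors exchange unbounded messages. Pettie and Su~\cite{PS} use $(4+\eps)\Delta/\log\Delta$ colors on triangle-free graphs, and reach the constant $1+\eps$ when the girth is at least five. Chung, Pettie and Su~\cite{CPS} use $O(\Delta/\log f)$ colors on graphs with few triangles. Davies-Peck and Zhang~\cite{DZ} recently accelerated the algorithm of~\cite{PS} to $O(\log\Delta)+(\log\log n)^{O(1)}$ rounds. They note that it is unknown whether Molloy's bound can be achieved in a distributed fashion. We show that it can, in $O(\log n)$ rounds of the game.

Alon, Krivelevich and Sudakov also conjectured that $F$-free graphs satisfy $\chi(G)\le(c(F)+o(1))\Delta/\log\Delta$ for every fixed $F$ and some constant $c(F)$. Anderson, Bernshteyn and Dhawan~\cite{ABD} proved $c(K_{1,r,r})\le4$ and conjectured that one constant works for all $F$. Davies and Tan~\cite{DT} obtained $c(K_{1,r,r})\le1$. Dhawan, Janzer and Methuku~\cite{DJM} proved $c(K_{r,r,r})=O(r^6)$, and reached the constant $1$ for the independence number of $K_{r,r,r}$-free graphs. Our strategy gives $c(K_{r,r,r})\le1$. As far as we know, this is new even as an existence statement.

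\subsection{The game with few colors: Main result}

The players are the vertices of $G$. In each round they all show a color from $[k]$, and each then sees the color shown by each of her neighbors. She receives no other information. Players have private randomness and no identifiers; each lists her neighbors in a private, uniformly random order. A \emph{symmetric strategy} is a rule, common to all players, for choosing the next color from one's own history.

A player is \emph{happy} if no neighbor shows her color. When everybody is happy, the colors form a proper coloring, which is a Nash equilibrium of the game. Let $\tau_v$ be the first round from which on $v$ is happy and never changes color, and let $\tau=\max_v\tau_v$.

Under the \emph{Frugal strategy} of~\cite{FPP}, a happy player keeps her color. An unhappy player picks uniformly among her own color and the colors that no neighbor shows.

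\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis~\cite{FPP}]
If $k\ge\Delta+1$ and all players follow the Frugal strategy from a uniformly random start, then $\Exp(\tau)=O(\log n)$.
\end{theorem}

A Frugal player avoids the colors that her neighbors have just tried. Our players come to prefer them.

\medskip
\noindent\textbf{Scavenger strategy} (outline; Section~\ref{sec:proof} has the full definition). Players keep a weight for each color, and try colors with probabilities given by these weights. A player who tries a color holds it with a small probability $\eta$, and otherwise drops it. When a neighbor holds a color, its weight becomes zero. When a neighbor drops a color, its weight is multiplied by $1/(1-\eta)$. A color whose weight grows too large is discarded. This rule is applied in random groups, over several stages, and the players left over follow the Frugal strategy on a small reserve of colors. A player with too many left-over neighbors makes the players around her start again.

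\medskip
The strategy depends only on $\eps$, $\Delta$, and the parameter $f$ or $r$ below.

\begin{theorem}\label{main}
Let $0<\eps\le1$. There is a constant $C$, depending on $\eps$ in case (a) and on $\eps$ and $r$ in case (b), with the following property. Let $G$ have maximum degree at most $\Delta$, and suppose that one of the following holds.
\begin{enumerate}[(a)]
\item Every vertex lies in at most $\Delta^2/f$ triangles, $C\le f\le\Delta$, and $k\ge(1+\eps)\Delta/\log f$. Put $t_0=C\log f$.
\item $G$ is $K_{r,r,r}$-free, $\Delta\ge C$, and $k\ge(1+\eps)\Delta/\log\Delta$. Put $t_0=C(\log\Delta)^{9r+11}$.
\end{enumerate}
If all players follow the Scavenger strategy, then for every player $v$ and every integer $s\ge0$,
\[
\Prb(\tau_v>t_0+2s)\le2^{1-s}.
\]
In particular, for $0<\delta<1$ we have $\tau\le t_0+2\lceil\log_2(2n/\delta)\rceil$ with probability at least $1-\delta$.
\end{theorem}

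Triangle-free graphs fall under (a) with $f=\Delta$. In a round of the strategy each vertex broadcasts $O(\log\Delta)$ bits. So, for triangle-free graphs of large maximum degree $\Delta$, we obtain a $(1+\eps)\Delta/\log\Delta$-coloring in $O(\log n)$ rounds of the \textsc{Local} and \textsc{Congest} models. Since every $3$-colorable graph is a subgraph of some $K_{r,r,r}$, case (b) has the following consequence.

\begin{corollary}
Fix a graph $F$ with $\chi(F)\le3$. Every $F$-free graph $G$ of maximum degree at most $\Delta$ satisfies $\chi(G)\le(1+o(1))\Delta/\log\Delta$, as $\Delta\to\infty$.
\end{corollary}

The bound on $\tau_v$ in Theorem~\ref{main} does not involve $n$. For a guarantee of this kind, the number of colors is asymptotically optimal in both cases. We deduce this from a theorem of Rahman and Vir\'ag~\cite{RV}.

\begin{theorem}\label{lower}
Let $0<\eps<1$, let $f\le\Delta$ be sufficiently large in terms of $\eps$, and let $k\le(1-\eps)\Delta/\log f$. For every $t\ge1$ there is a graph on $\Delta^{O(t)}$ vertices, with maximum degree at most $\Delta$ and at most $\Delta^2/f$ triangles at each vertex, on which every symmetric strategy leaves each player unhappy after round $t$ with probability at least $\eps/2$. For $f=\Delta$ the graph is triangle-free.
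\end{theorem}

\begin{remark}
Theorem~\ref{lower} does not exclude convergence in $O(\log n)$ rounds with fewer colors. As for the time, $\Omega(\log n/\log k)$ rounds are needed already on a perfect matching. Indeed, as long as the two ends of an edge have shown the same colors, their next colors are conditionally independent and identically distributed, so they agree with probability at least $1/k$.
\end{remark}

\begin{remark}
Unlike the Frugal strategy, ours uses memory and sometimes moves a happy player. Two colors also serve as signals, during restarts and in case (b). In case (a) a player only needs to see how many neighbors show each color, and the probability that any restart occurs is at most $n\exp(-\Delta^{c})$, where $c=c(\eps)>0$.
\end{remark}

The proof of Theorem~\ref{main} has three steps. The main one estimates the probability that a given player wins a color within her group. It uses a change of measure and a convex potential, and needs no concentration of weights or list sizes; this is where we gain over~\cite{PS}. The second step obtains concentration from the large number of groups. The third repairs the rare local failures.

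Several ingredients are borrowed. Capped martingale weights are due to Johansson (see~\cite[Chapter~13]{MR}), and Martinsson~\cite{Mar} used a similar change of measure for fractional colorings of degenerate graphs. Random splitting to remove triangles comes from~\cite{AKS}. Case (b) was prompted by the Tur\'an-type argument of~\cite{DJM}. The repair combines the resampling algorithm of Moser and Tardos~\cite{MT}, used in the spirit of~\cite{CPS}, with the ruling sets of~\cite{AGLP}.

\section{Proof of main result}\label{sec:proof}

Put $\eta=1/\lceil100/\eps\rceil$ and $\lambda=1/(1-\eta)$. In case (b) put $f=\Delta$. Throughout, ``large'' and implied constants refer to fixed $\eta$ and $r$. Two colors, \emph{white} and \emph{black}, are set aside. Until we describe the repair, a player shows white whenever nothing else is prescribed.

\medskip
\noindent\textbf{Auction.} Given a large real number $d\le\Delta$, put
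\[
M=\left\lfloor\frac{(1-\eta)\log d}{\log\lambda}\right\rfloor,\qquad T=\frac{M}{\eta^5},\qquad K=\left\lceil\frac{\eta^4d}{M}\right\rceil,\qquad a=\frac{\eta^3}{d},\qquad\rho=\frac1{(\log d)^2}.
\]
Both $T\rho$ and $Td^{-\eta}$ tend to zero as $d$ grows. Since $\eta\le\log\lambda\le\eta/(1-\eta)$, we have
\begin{equation}\label{eq:K}
\frac{\eta^5d}{\log d}\le K\le(1+3\eta)\frac{\eta^5d}{\log d}.
\end{equation}
An auction is played by the vertices of an induced subgraph $H$, with a palette of $K$ colors that nobody else uses. Until the end of the proof of Lemma~\ref{survey}, neighborhoods are taken in $H$. Player $u$ has a weight $y_u(c)$ for each color $c$ of the palette, initially equal to $a$. Each of the steps $s=0,\ldots,T-1$ goes as follows.
\begin{enumerate}
\item A player whose weights sum to more than $1$ sets them all to zero.
\item A \emph{survey} is made, with fresh randomness. It may set some weights to zero. It also decides, for each color $c$ and each ordered pair $u,x$ of neighbors, whether $u$ will \emph{heed} a bid of $x$ for $c$ in this step. In case (a) the survey takes no time, changes no weight, and all bids are heeded.
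\item Independently, each player $u$ \emph{bids} for at most one color, choosing $c$ with probability $y_u(c)$. She shows this color for one round.
\item In the next round each bidder independently \emph{holds} her bid, by showing the color again, with probability $\eta$. Otherwise she \emph{drops} it.
\item A bidder sets all her weights to zero. Any other player $u$ multiplies $y_u(c)$ by $\lambda$ for each dropped bid for $c$ that she heeds, and by $0$ for each held bid for $c$ that she heeds. Weights that are now at least $a\lambda^M$ are set to zero.
\end{enumerate}
A player \emph{wins} $c$ if she holds a bid for $c$ and no neighbor bids for $c$ in the same step or a later one. Adjacent players never win the same color. Between steps, all weights are less than $a\lambda^M\le d^{-\eta}$. Each heeded bid contributes an independent factor of mean $(1-\eta)\lambda=1$, so every weight is a supermartingale.

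In case (a), let $Z(v)$ be the set of neighbors of $v$ that lie in a triangle of $H$ with $v$. In case (b), let $Z(v)=\emptyset$. In both cases no edge joins $Z(v)$ to $\mN(v)\setminus Z(v)$. We require the following of the survey, given any history after which $\sum_{u\in\mN(v)}y_u(c)\le1$. The weights in (S2) and (S3) are those after the survey.
\begin{enumerate}
\item[(S1)] The survey changes $y_v(c)$ with probability at most $\rho$.
\item[(S2)] $\Exp\sum_u y_u(c)\le\rho$, where $u$ runs over the neighbors of $v$ who would not heed a bid of $v$ for $c$.
\item[(S3)] $\Exp\sum_{(x,u)}y_x(c)y_u(c)\le\rho$, where $(x,u)$ runs over the ordered pairs of adjacent players in $\mN(v)\setminus Z(v)$ such that $v$ would heed a bid of $x$ for $c$.
\end{enumerate}
In case (a) these hold trivially, since both sums are empty. Lemma~\ref{survey} provides a survey for case (b).

\begin{lemma}\label{auction}
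Let $H$ be a random induced subgraph, chosen before the auction, that contains a given player $v$. Suppose that $\Exp|\mN(v)|\le d$ and $\Exp|Z(v)|\le K$, and that the survey satisfies (S1)--(S3). If $d$ is large, then $v$ wins a color with probability at least $\pi:=(1-12\eta)\eta^5$.
\end{lemma}

\begin{proof}
Fix a color $c$ and write $Z=Z(v)$. Let $\Qrb$ be the law of the modified auction in which every bid for $c$ that $v$ heeds is dropped with certainty. In this proof, $\Exp$ denotes expectation under $\Qrb$. At the start of step $s$, let $N_s$ be the number of bids for $c$ that $v$ has heeded, and let
\[
X_s=\sum_{u\in\mN(v)}y_u(c),\qquad S_s=\sum_{c'\ne c}y_v(c')+\sum_{u\in Z}y_u(c).
\]
The index $s=T$ refers to the end of the auction. By convention, $X_s=S_s=0$ once a member of $Z$ has bid for $c$. Let $\sigma$ be the first $s$ at which one of the following holds:
\begin{enumerate}[(i)]
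\item $N_s\ge M$;
\item $s=T$;
\item $X_s+S_s>\eta$;
\item in step $s-1$, the player $v$ made a bid, or a member of $Z$ bid for $c$, or the survey changed $y_v(c)$.
\end{enumerate}

We first relate the probability of winning to $\Exp(\sigma)$. Consider a history $\omega$ up to the start of a step $s<\sigma$, including the choice of $H$, with $\Qrb(\omega)>0$. After this history $y_v(c)=a\lambda^{N_s}$, while $\Prb(\omega)=(1-\eta)^{N_s}\Qrb(\omega)$. Hence
\[
\Prb(\omega)\,y_v(c)=a\,\Qrb(\omega).
\]
Continue the true auction from $\omega$. The weights of $v$ sum to at most $\eta+d^{-\eta}\le1$. So, unless the survey changes $y_v(c)$, she bids for $c$ and holds with probability $\eta y_v(c)$. She then fails to win only if a neighbor bids for $c$ in this step, or a neighbor who does not heed her bids for $c$ later. The first event has probability at most $X_s\le\eta$. The weights for $c$ of the neighbors who do not heed her remain supermartingales when we condition on her move. So the second event has probability at most $T$ times the sum of these weights. By (S1) and (S2), given $\omega$, she wins $c$ through a bid in step $s$ with probability at least
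\[
\eta y_v(c)(1-\rho-\eta-T\rho)\ge(1-2\eta)\eta y_v(c).
\]
She bids at most once, so summing over $s$ and $\omega$ gives
\begin{equation}\label{eq:win}
\Prb(v\text{ wins }c)\ge(1-2\eta)\,\eta a\,\Exp(\sigma).
\end{equation}

From now on we work under $\Qrb$. Let $s<\sigma$, and let $\mathcal G$ denote the history up to and including the bids of step $s$. For $u\in\mN(v)$, let $I_u$ count the bids for $c$ in this step that come from $\mN(u)\cap\mN(v)$ and are heeded by $v$. Each of them contributes a factor of at most $\lambda$ to $y_u(c)$. All other factors of $y_u(c)$, and all factors of $y_v(c')$ for $c'\ne c$, are independent with mean one. For $u\in Z$ we have $I_u=0$ unless a member of $Z$ bids for $c$. By our convention,
\[
\Exp(S_{s+1}\mid\mathcal G)\le S_s,\qquad\Exp(X_{s+1}\mid\mathcal G)\le X_s+\xi,\qquad\text{where}\quad\xi=\sum_{u\in\mN(v)\setminus Z}y_u(c)\left(\lambda^{I_u}-1\right)
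\]
and the weights are those after the survey. Given the survey, $I_u$ is a sum of independent indicators with some mean $\mu_u\le1$. Thus $\lambda^{I_u}-1$ has mean at most $e^{(\lambda-1)\mu_u}-1\le\mu_u$. The sum of $y_u(c)\mu_u$ over $u\in\mN(v)\setminus Z$ is the sum in (S3). So $\xi$ has mean at most $\rho$, given the history before step $s$.

We have $\Exp(X_0)\le\eta^3$ and $\Exp(S_0)\le2aK\le4\eta^2/T$. By optional stopping and Markov's inequality, (iii) holds at time $\sigma$ with probability at most
\[
\frac{\eta^3+4\eta^2/T+T\rho}{\eta}\le2\eta^2.
\]
A step $s<\sigma$ causes (iv) with conditional probability at most $S_s+d^{-\eta}+\rho$. So (iv) holds at time $\sigma$ with probability at most $T(\Exp(S_0)+d^{-\eta}+\rho)\le5\eta^2$.

Now consider the potential
\[
\Phi_s=\frac{\max\{M-N_s,0\}}{\eta^4+X_s},
\]
which estimates the time left until (i). For $s<\sigma$, Jensen's inequality gives
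\[
\Exp(\Phi_{s+1}\mid\mathcal G)\ge\frac{\max\{M-N_{s+1},0\}}{\eta^4+X_s+\xi}\ge\Phi_s-\frac{N_{s+1}-N_s}{\eta^4+X_s}-\frac{M\xi}{\eta^8}.
\]
Given the history before step $s$, the mean of $N_{s+1}-N_s$ is at most $X_s$. So the potential falls in expectation by at most $1+M\rho/\eta^8\le1+\eta$ per step, and
\[
(1+\eta)\Exp(\sigma)\ge\Exp(\Phi_0)-\Exp(\Phi_\sigma).
\]
By Jensen's inequality again, $\Exp(\Phi_0)\ge M/(\eta^4+\eta^3)\ge(1-\eta)M/\eta^3$. Moreover $\Phi_\sigma=0$ if (i) holds, $\Phi_\sigma\le M/\eta^4$ always, and (ii) has probability at most $\Exp(\sigma)/T$. Hence
\[
\Exp(\Phi_\sigma)\le\frac M{\eta^4}\left(7\eta^2+\frac{\Exp(\sigma)}T\right)=7\eta\,\frac M{\eta^3}+\eta\,\Exp(\sigma).
\]
It follows that $\Exp(\sigma)\ge(1-10\eta)M/\eta^3$. Summing~\eqref{eq:win} over the $K$ colors, we find that $v$ wins with probability at least $(1-12\eta)\eta KM/d\ge\pi$.
\end{proof}

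In case (b) a neighborhood may be dense, and bids inside it could then reinforce one another. We let a player ignore the bids that come from a dense part of her neighborhood. She detects such a part by finding a copy of $K_{r,r}$ in a small sample. Each copy has fewer than $r$ common neighbors, so few players ignore any given bid.

\begin{lemma}\label{survey}
If $G$ is $K_{r,r,r}$-free and $d$ is large, then there is a survey satisfying (S1)--(S3) with which a step of the auction takes $O((\log\Delta)^{9r+10})$ rounds of the game.
\end{lemma}

\begin{proof}
Put $m=\lceil(\log d)^{3r+3}\rceil$. For a set $A$ of players, let $A'$ consist of the members of $A$ that have at most $m^2$ neighbors in $A$. Players make announcements by spelling strings of a fixed length in white and black.

Each player $u$ draws a fresh random name of $\lceil5\log_2\Delta\rceil$ bits. She also draws $m$ independent mock bids, each equal to $c$ with probability $y_u(c)$. She announces her name and her mock bids. Fix a color $c$, write $y_u=y_u(c)$ for the weights before the survey, and let $\Sigma$ be the set of players with a mock bid for $c$. Players belong to $\Sigma$ independently. Since $my_u\le1$, we have $my_u/2\le\Prb(u\in\Sigma)\le my_u$.

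A player with at least $m^2$ neighbors in $\Sigma$ is \emph{crowded}, and sets her weight for $c$ to zero. The \emph{list} of a player consists of the names of her neighbors in $\Sigma$. Every member of $\Sigma'$ announces $c$ together with her list. A player who goes on to bid for $c$ announces her list just before the weights are updated. Over all colors, a player announces $O(m^3\log\Delta)$ bits, which gives the stated number of rounds.

Given a neighbor $x$ who is not crowded, $v$ forms a graph on $\mN(v)\cap(\Sigma'\cup\{x\})$ by joining two players if the name of one is on the list of the other. She heeds a bid of $x$ for $c$ unless $x$ lies in a copy of $K_{r,r}$ in this graph. Crowded players cannot bid for $c$, and count as heeded. The graph formed by $v$ contains all edges of $H$ on its vertex set. It has no other edges unless two players within distance two of $v$ share a name, which has probability at most $1/\Delta$.

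Suppose now that $\sum_{u\in\mN(v)}y_u\le1$. Then $|\Sigma\cap\mN(v)|$ has mean at most $m$ and second moment at most $2m^2$. So $v$ is crowded with probability at most $1/m\le\rho$, which proves (S1).

If $v$ is not crowded, then $H[\Sigma'\cup\{v\}]$ has at most $(m^2)^{2r-1}$ copies of $K_{r,r}$ containing $v$. To see this, choose the side opposite to $v$ among her neighbors in $\Sigma'$, and then the rest of her side among the neighbors in $\Sigma$ of one chosen vertex. Since $G$ is $K_{r,r,r}$-free, each copy lies in the neighborhood of fewer than $r$ players. Allowing for shared names, the expectation in (S2) is at most $rm^{4r}d^{-\eta}+1/\Delta\le\rho$.

For (S3), let $\Gamma(A)$ be the set of edges of $H[A'\cap\mN(v)]$ that lie in no copy of $K_{r+1,r+1}$ in that graph. These edges form a $K_{r+1,r+1}$-free graph. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, such a graph on $j$ vertices has $O(j^{2-1/(r+1)})$ edges. The second moment bound therefore gives
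\[
\Exp|\Gamma(\Sigma)|=O\left(m^{2-1/(r+1)}\right).
\]
A pair $(x,u)$ contributes to (S3) only if neither player is crowded and $v$ heeds $x$. We claim that then $xu\in\Gamma(A)$, where $A=\Sigma\cup\{x,u\}$. Both $x$ and $u$ belong to $A'$, because each has at most $m^2-1$ neighbors in $\Sigma$. Suppose that the edge $xu$ lies in a copy of $K_{r+1,r+1}$ in $H[A'\cap\mN(v)]$. Delete $u$, and delete one vertex other than $x$ from the side of $x$. What remains is a copy of $K_{r,r}$ in $\mN(v)$ that contains $x$ and has its other vertices in $\Sigma'$. Then $v$ does not heed $x$, a contradiction.

The law of $\Sigma\cup\{x,u\}$ is that of $\Sigma$ conditioned on $x,u\in\Sigma$. Also $y_xy_u\le4m^{-2}\,\Prb(x,u\in\Sigma)$. Summing over ordered pairs of adjacent players in $\mN(v)$, we bound the expectation in (S3) by
\[
\frac4{m^2}\sum_{(x,u)}\Prb\big(xu\in\Gamma(\Sigma)\big)=\frac8{m^2}\,\Exp|\Gamma(\Sigma)|=O\left((\log d)^{-3}\right)\le\rho.\qedhere
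\]
\end{proof}

We next combine many auctions so as to color most neighbors of each player.

\medskip
\noindent\textbf{Pass.} Put $\gamma=(1-16\eta)\eta^6$ and $D_j=(1-\gamma)^j\Delta$. Let $J$ be the least integer with $D_J\le\eta\Delta/\log f$, so that $J=O(\log\log f)$. For $0\le j<J$, define $d_j$, $q_j$ and $g_j$ by
\[
\log d_j=(1-\eta)(1-\gamma)^{\eta j}\log f,\qquad q_j=d_j/D_j,\qquad g_j=\lfloor\eta/q_j\rfloor.
\]
A pass has stages $j=0,\ldots,J-1$, and starts with all players \emph{uncolored}. In stage $j$, each uncolored player independently joins group $i\in[g_j]$ with probability $q_j(1-q_j)^{i-1}$, and no group with the remaining probability. The groups run simultaneous auctions with parameter $d_j$. Each group of each stage has a palette of its own, so a player recognizes the relevant moves by their colors. The winners become \emph{colored}. In one last round, colored players show the colors they won and the others show white. A player is \emph{bad} if she then has more than $D_J$ uncolored neighbors.

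Whatever the random choices, adjacent colored players have different colors. Let $R$ be the number of rounds in a pass. The number of steps is $O(\sum_j\log d_j)=O(\log f)$. Hence $R=O(\log f)$ in case (a), and $R=O((\log\Delta)^{9r+11})$ in case (b).

\begin{lemma}\label{pass}
If $f$ is large, then the palettes of a pass contain at most $(1+26\eta)\Delta/\log f$ colors in total, and each player is bad with probability at most $p:=\exp(-\Delta^{\eta/3})$.
\end{lemma}

\begin{proof}
For $j<J$ we have $(1-\gamma)^j>\eta/\log f$, so all $d_j$ are large. Since $d_j\le f^{1-\eta}$ and $f\le\Delta$, we also have $q_j\le\Delta^{-\eta}(\log\Delta)/\eta$. Hence $g_j\ge\Delta^{\eta/2}$ and $g_jq_j\ge\eta(1-\eta)$.

By~\eqref{eq:K}, stage $j$ uses at most $(1+3\eta)\eta^6D_j/\log d_j$ colors. As $(1-\gamma)^{1-\eta}\le1-(1-\eta)\gamma$, the total is at most
\[
\frac{(1+3\eta)\eta^6\Delta}{(1-\eta)\log f}\sum_{j\ge0}(1-\gamma)^{(1-\eta)j}\le\frac{1+3\eta}{(1-\eta)^2(1-16\eta)}\cdot\frac\Delta{\log f}\le(1+26\eta)\frac\Delta{\log f}.
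\]

Fix a stage $j$, omit its index, and condition on the earlier stages. Suppose that $v$ and each of her neighbors have at most $D$ uncolored neighbors. Let $U$ be the set of uncolored neighbors of $v$. Let $U_i$ consist of those in none of the first $i$ groups, and let $W_i$ count those who win in group $i$.

Reveal the groups and their auctions one at a time. Given the first $i-1$, every uncolored player outside them joins group $i$ independently with probability $q$. If $u\in U_{i-1}$ joins, her expected degree in the group is at most $qD=d$. In case (a), the expected size of $Z(u)$ is at most
\[
\frac{2q^2\Delta^2}f\le\frac{2d(\log f)^2}{\eta^2f^\eta}\le K,
\]
by~\eqref{eq:K}. So Lemma~\ref{auction} shows that $W_i$ has conditional mean at least $\pi q|U_{i-1}|$. Since $W_i$ is at most the number of members of $U$ in group $i$, its conditional second moment is at most $d^2+d\le2d^2$.

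We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Thus, for $\theta>0$, the conditional mean of $\exp(\theta(\pi q|U_{i-1}|-W_i))$ is at most $\exp(\theta^2d^2)$. Markov's inequality with $\theta=\eta\pi/(2d)$ gives
\[
\Prb\left(\sum_{i=1}^g\big(\pi q|U_{i-1}|-W_i\big)\ge\eta\pi gd\right)\le\exp(-\eta^2\pi^2g/4).
\]
By Chernoff's bound, $|U\setminus U_g|\le2\eta D$ except with probability $\exp(-\eta D/3)$. Outside these two exceptional events, $\sum_iW_i\ge\pi gq(|U|-3\eta D)$. The number of neighbors of $v$ who remain uncolored is then at most
\[
D\big(1-(1-3\eta)\pi gq\big)\le(1-\gamma)D.
\]

Let $p_j$ be the maximum, over all players, of the probability of having more than $D_j$ uncolored neighbors after $j$ stages. Then $p_0=0$, and we have shown that $p_{j+1}\le(\Delta+1)p_j+\exp(-\Omega(\Delta^{\eta/2}))$. Therefore $p_J\le(\Delta+2)^J\exp(-\Omega(\Delta^{\eta/2}))\le p$.
\end{proof}

When $n$ is much larger than $1/p$, bad players may be present. The last part of the strategy removes them without knowledge of $n$.

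\medskip
\noindent\textbf{Repair.} The game opens with one pass. The \emph{seed} of a player is the collection of all her random choices for a pass. She stores her moves in the pass and her \emph{status}: the color she won, if any, and whether she is bad. These are determined by the seeds within distance $R$ of her. Put
\[
\Lambda=\Delta^{2R+1},\qquad h=\lceil\log_2(4\Lambda^2)\rceil.
\]
Each player also has a \emph{tag} of $h$ uniform bits, independent of everything else.

Set aside $\lceil3D_J\rceil$ \emph{reserve} colors. By Lemma~\ref{pass}, the total number of colors used is at most $(1+30\eta)\Delta/\log f\le k$. After the opening pass, a player makes the following \emph{default move} unless told otherwise. A colored player shows the color she won. An uncolored player follows the Frugal strategy on the reserve, with fresh randomness. That is, if she was happy with a reserve color in the previous round, she keeps it. Otherwise she picks uniformly among the reserve colors that, in the previous round, were shown by her or by none of her neighbors. If there is no such color, she shows white.

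A \emph{wave of radius $j$} from a set of players lasts $j$ rounds. In each of them, black is shown by the members of the set and by all who have seen black earlier in the wave. Each player within distance $j$ of the set thereby learns her distance from it.

The time after the opening pass is divided into \emph{epochs} of $L=2Rh+3R+1$ rounds, each with the same schedule.
\begin{enumerate}
\item The bad players become candidates. For $j=1,\ldots,h$, the candidates whose $j$th tag bit is $1$ send a wave of radius $2R$. Candidates whose $j$th bit is $0$ withdraw if it reaches them. Those left at the end are the \emph{leaders}.
\item The leaders send a wave of radius $2R+1$. All players within distance $R$ of a leader redraw their seeds and tags.
\item The players within distance $2R$ of a leader play a pass with their current seeds, and then store their new moves and status. Meanwhile the players at distance exactly $2R+1$ from the set of leaders repeat their stored moves.
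\end{enumerate}
This completes the definition of the Scavenger strategy.

After each epoch, the stored data are those of a pass played on all of $G$ with the current seeds. Indeed, for a player farther than $2R$ from all leaders, no seed within distance $R$ has changed. The other players see the correct moves in part 3, by induction on its rounds.

Part 1 has two properties. First, leaders within distance $2R$ of each other have equal tags, since otherwise one of them would have withdrawn. Second, every bad player is within distance $2Rh$ of a leader, since each bit increases her distance from the set of candidates by at most $2R$.

We use the theorem of Moser and Tardos in the following form.

\begin{lemma}[Moser, Tardos~\cite{MT}]\label{mt}
Consider finitely many events, each determined by a specified subset of a finite family of independent variables, and a graph on these events in which events that share a variable are adjacent. Suppose that $\theta$ and all $x(A)$ lie in $(0,1)$, and that
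\[
\Prb(A)\le\theta\,x(A)\prod_{A^*\text{ adjacent to }A}(1-x(A^*))
\]
for every event $A$. Sample the variables, and then repeatedly choose, by any rule, an event that holds and redraw its variables. The probability that the chosen events contain a subsequence $A_1,\ldots,A_i=A$ whose consecutive terms are equal or adjacent is at most $\theta^ix(A)/(1-x(A))$.
\end{lemma}

To read this off from~\cite{MT}, give each adjacent pair a common constant variable, so that the graph is the dependency graph. The subsequence yields a proper witness tree with root $A$ and at least $i$ vertices. Lemmas~2.1 and~3.1 of~\cite{MT} bound the total probability of these trees as stated.

Put $\ell=2Rh+2R+2$. Both $\ell$ and $L$ are bounded by a fixed power of $\log\Delta$, so for large $\Delta$,
\begin{equation}\label{eq:p}
\Delta^{\ell+1}\sqrt p\le\frac18\qquad\text{and}\qquad2\sqrt p\le2^{-L}.
\end{equation}

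\begin{lemma}\label{repair}
For every player $v$ and every $i\ge1$, the probability that some player within distance $2R+2$ of $v$ is bad at the start of epoch $i$ is at most $p^{i/2}$.
\end{lemma}

\begin{proof}
Let $G^*$ join the players at distance at most $2R$ in $G$; its degrees are at most $\Lambda$. A \emph{cluster} is a nonempty set that is connected in $G^*$. A cluster of size $j$ is traced by a walk of length $2(j-1)$ from any of its members. So a player lies in at most $\Lambda^{2(j-1)}$ clusters of size $j$.

For a cluster $B$, let $A_B$ be the event that all its members are bad and have the same tag. Its variables are the seeds and tags within distance $R$ of $B$. The components in $G^*$ of the set of leaders of an epoch are clusters whose events hold and have disjoint sets of variables. Part 2 of the epoch redraws exactly these variables. Hence the repair is a process of the kind in Lemma~\ref{mt}.

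Declare two events adjacent if their clusters are within distance $\ell$ in $G$, and put
\[
x(A_B)=2\sqrt p\,(2\Lambda^2)^{1-|B|}.
\]
These numbers sum to at most $4\sqrt p$ over the clusters containing a given player. By~\eqref{eq:p}, they sum to at most $1/2$ over the clusters meeting a given ball of radius $\ell$. The product in Lemma~\ref{mt} for $A_B$ is therefore at least $2^{-|B|}$. Since tags are independent of seeds, Lemma~\ref{pass} gives
\[
\Prb(A_B)\le p\,2^{-h(|B|-1)}\le p\,(4\Lambda^2)^{1-|B|}=\sqrt p\;x(A_B)\,2^{-|B|}.
\]
So Lemma~\ref{mt} applies with $\theta=\sqrt p$.

A leader of epoch $j+1$ either was bad at the start of epoch $j$, or changed status during it. In both cases she is within distance $2Rh$ of a leader of epoch $j$. On the event in the lemma, some leader of epoch $i$ is within distance $\ell$ of $v$. Going back through the epochs, we obtain a subsequence of length $i$ as in Lemma~\ref{mt}, whose last cluster meets the ball of radius $\ell$ around $v$. The sum of $x(A_B)/(1-x(A_B))$ over such clusters is at most $1$, and the lemma follows.
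\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $v$ and $s\ge1$; the case $s=0$ is trivial. Let $\mathcal E$ be the event that no player within distance $2R+2$ of $v$ is bad at the start of any epoch $i>s/L$. With $i_0=\lfloor s/L\rfloor+1$, Lemma~\ref{repair} and~\eqref{eq:p} show that $\mathcal E$ fails with probability at most
\[
\sum_{i\ge i_0}p^{i/2}\le2p^{i_0/2}\le2^{-Li_0}\le2^{-s}.
\]
On $\mathcal E$, from round $R+s+1$ on, $v$ and her neighbors keep their status and make default moves, and $v$ is not bad. If $v$ is colored, she is happy with the same color in all these rounds.

Call a round \emph{calm} if $v$ is uncolored, she and her neighbors make default moves, at most $D_J$ of her neighbors are uncolored, and at most $D_J$ of them showed a reserve color in the previous round. Whether a round is calm is determined before its default moves are drawn. If $\mathcal E$ holds and $v$ ends up uncolored, then all rounds from $R+s+2$ on are calm.

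Consider a calm round. If $v$ was happy with a reserve color in the previous round, then she keeps it and no neighbor can choose it. Otherwise she picks uniformly from at least $2D_J$ reserve colors, independently of her neighbors, at most $D_J$ of whom show reserve colors. Either way she is happy with conditional probability at least $1/2$. Hence the probability that the $s$ rounds $R+s+2,\ldots,R+2s+1$ are all calm and all leave $v$ unhappy is at most $2^{-s}$. If she is happy in one of them and all later rounds are calm, then she stays happy with the same color forever.

We conclude that $\Prb(\tau_v>R+1+2s)\le2^{1-s}$. For a suitable $C$ we have $R+1\le t_0$. The bound on $\tau$ follows from a union bound over the players.
\end{proof}

It remains to prove the lower bound. A random subset of the infinite $d$-regular tree is a \emph{factor of i.i.d.} if it is a measurable function of independent uniform vertex labels that commutes with the automorphisms of the tree. Rahman and Vir\'ag~\cite{RV} proved that every factor of i.i.d.\ independent set contains a given vertex with probability at most $(1+o(1))(\log d)/d$, where the error term depends only on $d$.

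\begin{proof}[Proof of Theorem~\ref{lower}]
Put $b=\lceil\Delta/(2f)\rceil$ and $d=\lfloor(\Delta+1)/b\rfloor-1$. Since $b\le3\Delta/(2f)$, we have
\[
(1-3/f)\Delta\le db\le\Delta\qquad\text{and}\qquad 2(f-3)/3\le d\le2f.
\]
By~\cite{ES}, there is a $d$-regular graph of girth at least $2t+4$ on $d^{O(t)}$ vertices. Replace each vertex by a clique of size $b$, and each edge by a complete bipartite graph between the two cliques. The resulting graph has degree $(d+1)b-1\le\Delta$. The number of triangles at a vertex is
\[
\binom{b-1}2+(b-1)db+d\binom b2\le2db(b-1)\le\Delta^2/f.
\]
If $f=\Delta$, then $b=1$ and there are no triangles.

Whether a player is happy after round $t$ depends only on the random choices within distance $t$ of her. So its probability, say $\alpha$, is the same as in the graph obtained by the same replacement from the infinite $d$-regular tree. There, all random choices of the players, including their orderings of their neighbors, can be generated equivariantly from independent labels on the tree.

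For a color $c$, consider the tree vertices whose clique contains a player who is happy with $c$ after round $t$. They form a factor of i.i.d.\ independent set, and each clique contains at most one such player. Summing over the colors gives $b\alpha\le(1+o(1))k(\log d)/d$ as $f\to\infty$. Therefore, for large $f$,
\[
\alpha\le(1+o(1))\,\frac{(1-\eps)\log(2f)}{(1-3/f)\log f}\le1-\frac\eps2.\qedhere
\]
\end{proof}

\end{document}
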